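# The logarithmic cost of non-convex supports in denoising diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several guarantees for diffusion and flow models require the Hessian of the noised log-density to be bounded by $\Gamma/\sigma_t^2$ at every point and every noise level. Equivalently, the optimal denoiser must be uniformly Lipschitz. This fails when the support of the data is not convex, so it excludes curved manifolds and empirical measures. We determine how far such targets are from satisfying the condition. Every distribution on the unit ball of $\mathbb R^d$ is within Wasserstein distance $\eta$ of one which satisfies it with $\Gamma=O(d+\log(1/\eta))$, and this order is optimal. Earlier bounds were polynomial in $1/\eta$. For every fixed target with non-convex support, the best $\Gamma$ lies asymptotically between $\frac12\log(1/\eta)$ and $2\log(1/\eta)$. Both constants are attained, and for non-degenerate manifolds we compute the exact constant from the nearest point projection.

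## 1 Introduction

Denoising diffusion models generate data by reversing a noising process (Ho et al., 2020; Song et al., 2021). The reversed dynamics is driven by the score $\nabla\log p_t$, where $p_t$ is the density of the data at noise level $\sigma_t$. Its stability is governed by the Hessian $\nabla^2\log p_t$. For a general compactly supported target this Hessian can be of order $\sigma_t^{-4}$. Accordingly, the Wasserstein bound of De Bortoli (2022, Theorem 1) contains a factor $\exp[\kappa/\varepsilon]$, where $\varepsilon$ is the truncation time. Theorem 3 of that paper replaces the factor by $\varepsilon^{-\Gamma}$ under the *Hessian condition*
$$\|\nabla^2\log p_t(x)\|\le\Gamma/\sigma_t^2\qquad\text{for all }t\text{ and }x.\tag{1}$$
An equivalent condition underlies the bounds of Benton et al. (2024) for deterministic samplers.

However, De Bortoli (2022) also shows, under smoothness and curvature assumptions, that (1) forces the support to be convex. The condition thus seems to rule out the targets which motivate the manifold hypothesis. But the guarantees are stated in Wasserstein distance, so at accuracy $\eta$ we may replace the target by any measure at distance $\eta$ from it. This suggests a quantitative question: *how large must $\Gamma$ be for some measure within distance $\eta$ of a given target to satisfy (1)?* Gaussian smoothing gives $\Gamma=O(d/\eta^2)$. We know of no earlier bound which is subpolynomial in $1/\eta$, and of no lower bound.

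In this work we show that the answer is of order $\log(1/\eta)$ for every target with non-convex support. We identify the sharp constants and the worst-case dependence on the dimension. Section 2 sets the notation. Section 3 states the results and compares them with earlier work. Section 4 proves Theorem 1, and Section 5 lists what remains open.

## 2 Diffusion models and the Hessian condition

Let $\mathbf X_0\sim\mu$. The Ornstein–Uhlenbeck forward process satisfies $\mathbf X_t=m_t\mathbf X_0+\sigma_tZ$ in distribution, where $Z\sim\mathrm N(0,\mathrm{Id})$, $m_t^2+\sigma_t^2=1$, and $m_t$ decreases from $1$ to $0$. For $\tau>0$ and $x\in\mathbb R^d$ we define the posterior
$$\mathrm d\mu_{\tau,x}(y)\propto\exp[-\|x-y\|^2/(2\tau)]\,\mathrm d\mu(y).$$
Its mean $D_\tau(x)$ is the optimal denoiser. With $\tau=\sigma_t^2/m_t^2$, differentiation gives
$$\mathrm{Id}+\sigma_t^2\nabla^2\log p_t(m_tx)=\mathrm{Cov}(\mu_{\tau,x})/\tau=\nabla D_\tau(x).$$
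We therefore work with
$$\Lambda(\mu)=\sup_{\tau>0,\,x\in\mathbb R^d}\|\mathrm{Cov}(\mu_{\tau,x})\|/\tau,\qquad\Lambda_\pi(\eta)=\inf\{\Lambda(\mu):\mathbf W_1(\mu,\pi)\le\eta\},$$
where matrices carry the operator norm. Condition (1) holds with $\Gamma=\max(1,\Lambda(\mu)-1)$. Conversely, if it holds for all $t>0$, then $\Lambda(\mu)\le\Gamma+1$.

We use the following bound repeatedly. If a linear form of norm one takes values at least $\Delta$ apart on two sets $\mathsf A$ and $\mathsf A'$, then
$$\|\mathrm{Cov}(\nu)\|\ge\nu(\mathsf A)\nu(\mathsf A')\Delta^2.\tag{2}$$
Open and closed balls are denoted $\mathrm B(x,r)$ and $\bar{\mathrm B}(x,r)$. Unless stated otherwise, $C$ is a numerical constant which may change between occurrences.

## 3 Main results

Since $\Lambda$ is invariant under translations and dilations, our main assumption amounts to compactness.

**A1.** The support $\mathcal M$ of $\pi$ is contained in $\bar{\mathrm B}(0,1)$.

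Let $\mathrm P(x)$ be the set of points of $\mathcal M$ nearest to $x$. Two distinct points of $\mathrm P(x)$ form an *edge* if some affine function vanishes at both and is positive on the rest of $\mathrm P(x)$. We set
$$\chi_+=\sup\{\|y_0-y_1\|/\mathrm{dist}(x,\mathcal M):x\notin\mathcal M,\ y_0,y_1\in\mathrm P(x)\}.$$
We define $\chi_-$ by restricting this supremum to edges, with $\sup\emptyset=0$. Then $0\le\chi_-\le\chi_+\le2$. We have $\chi_-=\chi_+$ in the non-degenerate case where every $\mathrm P(x)$ is affinely independent.

Our approximations move each data point by a random amount on a random scale. Let $\mathsf K=\bar{\mathrm B}(0,3)$ and $J\in\mathbb N$. We denote by $\mu^J$ the distribution of
$$V=X+2^{-I}(U-X),\qquad\mathbb P(I=j)=w_j=\frac{2^j}{2^{J+1}-1},\quad0\le j\le J,\tag{3}$$
where $X\sim\pi$, $U$ is uniform on $\mathsf K$, and $X,U,I$ are independent. The perturbation does not depend on $\pi$, so it can be applied to a training set.

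### 3.1 Approximation bounds

**Theorem 1.** *Assume A1. Let $\eta\in(0,1/2]$ and $L=\log(1/\eta)$. There exists $J$ such that $\mathbf W_1(\mu^J,\pi)\le\eta$ and*
$$\Lambda_\pi(\eta)\le\Lambda(\mu^J)\le2L+Cd\log(2+L/d).\tag{4}$$
*If $\mathcal M$ is not convex, then*
$$\liminf_{\eta\to0}\frac{\Lambda_\pi(\eta)}{\log(1/\eta)}\ge\frac12\max(1,\chi_-^2).\tag{5}$$

No regularity of $\pi$ or $\mathcal M$ is needed. The proof of (5) only uses noise levels tending to zero, so the bound persists when (1) is imposed on a fixed time horizon.

At $\varepsilon=\eta^2$, passing to $\mu^J$ turns the factor $\exp[\kappa/\varepsilon]$ of De Bortoli (2022) into $\varepsilon^{-\Gamma}=\exp[O(L(d+L))]$. By (5), no approximation of a non-convex target makes this factor polynomial in $1/\eta$.

*Proof.* We outline the argument, which is given in full in Section 4. At every scale, a fraction of order at least $2^{-J}$ of the mass of $\mu^J$ is spread around each data point. This confines every posterior to a ball of radius about $(2\tau L)^{1/2}$ and gives (4). For (5), we extract a large deviation rate function from an arbitrary sequence of approximations. It vanishes on $\mathcal M$ and is at least $1$ elsewhere. Non-convexity forces it to be finite somewhere outside $\mathcal M$. We then find a posterior which splits evenly between two distant points. ∎

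Inverting the two bounds gives the distance from $\pi$ to the class defined by (1).

**Corollary 2.** *Assume A1 and that $\mathcal M$ is not convex. As $\lambda\to+\infty$,*
$$\exp[-(2+o(1))\lambda]\le\inf\{\mathbf W_1(\mu,\pi):\Lambda(\mu)\le\lambda\}\le\exp[-(1/2-o(1))\lambda].$$

For regular targets the same measures $\mu^J$ adapt to the geometry. We say that $\pi$ is *doubling on* $\mathsf C\subset\mathcal M$ if there exists $C_0$ with $\pi(\mathrm B(x,2r))\le C_0\pi(\mathrm B(x,r))$ for all $x\in\mathsf C$ and $r>0$.

**A2.** $\mathcal M$ has positive reach and $\pi$ is doubling on $\mathcal M$.

This covers finite sets. It also covers densities bounded above and below on compact smooth manifolds, with or without boundary.

**Theorem 3.** *Assume A1 and A2. Then*
$$\limsup_{\eta\to0}\frac{\Lambda_\pi(\eta)}{\log(1/\eta)}\le\frac12\max(1,\chi_+^2).$$
*In particular, if $\mathcal M$ is not convex and $\chi_-=\chi_+=\chi$, then $\Lambda_\pi(\eta)\sim\frac12\max(1,\chi^2)\log(1/\eta)$.*

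The proof is in Appendix B. We give two examples.

* Suppose that $\mathcal M$ is the union of two disjoint non-empty compact sets. The midpoint of a closest pair has exactly that pair as its nearest points, so $\chi_-=2$. Theorem 1 alone then gives $\Lambda_\pi(\eta)\sim2\log(1/\eta)$. This includes every empirical measure with at least two atoms.
* Let $\pi$ be uniform on an arc of the unit circle with angle $\omega\in(0,\pi]$. Nearest points are unique except on the ray from the center pointing away from the midpoint of the arc, and $\chi_\pm=2\sin(\omega/2)$. The constant is $\max(1/2,1-\cos\omega)$, so every value in $[1/2,2]$ occurs.

The uniform measure on a segment is log-concave and has $\Lambda\le1$. Hence the constant jumps from $0$ to $1/2$ as soon as the segment is bent.

### 3.2 Dimension dependence and empirical measure targets

At fixed accuracy, a different obstruction appears. An exact Lipschitz denoiser can only memorize a limited number of well separated points.

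**Proposition 4.** *Let $\pi$ be uniform on unit vectors $y_1,\dots,y_N$ with $\langle y_i,y_j\rangle\le1/2$ for $i\ne j$. Then $\Lambda_\pi(\eta)\ge\log(N/64)/256$ for any $\eta\le1/100$.*

This leads to the worst-case order in both parameters.

**Theorem 5.** *For any $d\ge1$ and $\eta\le1/100$,*
$$C^{-1}(d+\log(1/\eta))-1\le\sup_\pi\Lambda_\pi(\eta)\le C(d+\log(1/\eta)),$$
*where the supremum is over the targets satisfying A1.*

For sparse data the ambient dimension enters only through its logarithm, and this logarithm is necessary.

**Proposition 6.** *Assume A1 and that each point of $\mathcal M$ has at most $k$ non-zero coordinates, with $1\le k<d$. Then $\Lambda_\pi(\eta)\le Ck\log(d/\eta)$ for any $\eta\le1/100$. For some such target, $\Lambda_\pi(\eta)\ge(k/512)\log(d/(4k))-1$.*

These three results are proved in Appendix C.

### 3.3 Targets which need no approximation

The mixture (3) is designed to be doubling. Away from the boundary of the support, this is exactly the regularity that the Hessian condition expresses.

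**Proposition 7.** *Assume A1.*

*(a) If $\Lambda(\pi)<+\infty$, then $\mathcal M$ is convex and $\pi$ is doubling on every compact subset of its relative interior.*

*(b) If $\pi$ is doubling on $\mathsf C\subset\mathcal M$, then $\|\mathrm{Cov}(\pi_{\tau,x})\|/\tau$ is bounded over $\tau>0$ and $x\in\mathsf C$. If $\pi$ is a product of doubling measures on compact intervals, then $\Lambda(\pi)<+\infty$.*

The proof is in Appendix D. Doubling measures on an interval can have arbitrarily small Hausdorff dimension (Tukia, 1989). Thus (1) does not imply that the target has a density on its support.

### 3.4 Related works

De Bortoli (2022) verifies (1) for the uniform measure on a hypercube and proves the convexity obstruction recalled above. Mooney et al. (2024) show that on a smooth manifold the Hessian is $O(\sigma_t^{-2})$ at almost every point, with a constant depending on the point. They also give a non-convex example with growth $\sigma_t^{-4}$. These results concern the target itself, whereas (5) applies to every measure near it.

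Benton et al. (2024) call $\mu$ *$\lambda$-regular* if $\Lambda(\mu)\le\lambda$. They prove that log-concave measures are $1$-regular. They also show that Gaussian mixtures with variance $\sigma^2$ and means in $\bar{\mathrm B}(0,R)$ are $(1+R^2/\sigma^2)$-regular. This yields $\Lambda_\pi(\eta)=O(d/\eta^2)$, the closest earlier bound to (4). Brigati and Pedrotti (2024) and Stéphanovitch (2025) treat log-Lipschitz and log-Hölder perturbations of strongly log-concave measures.

Another line of work bounds the Hessian with high probability under $p_t$. The order is then $d/\sigma_t^2$ for every target (Benton et al., 2024). This order is sharp (arXiv:2612.37978), and there are versions in terms of an intrinsic dimension (Chen et al., 2026). Such bounds leave out the low-density regions where (1) fails. For stochastic samplers, polynomial guarantees are available without (1) through Girsanov's theorem (Chen et al., 2023). We do not improve on those guarantees.

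Some of our tools are classical. At a single noise level, controlling the posterior variance by the logarithm of the inverse density is standard in empirical Bayes theory (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020). The mixture (3) is akin to heavy-tailed shrinkage priors such as the horseshoe (Carvalho et al., 2010). The proof of Proposition 4 combines stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022) with a continuity argument in the spirit of the overlap gap method (Gamarnik, 2021).

## 4 Proof of Theorem 1

We prove (4) in Section 4.1. Section 4.2 reduces lower bounds on $\Lambda$ to a question about minimizers, which we settle in Section 4.3.

### 4.1 Control of $\Lambda(\mu^J)$

Fix $\tau>0$ and $x\in\mathbb R^d$. Let $z$ be the projection of $x$ onto $\mathsf K$ and let $\ell=(d\tau)^{1/2}$. The posterior $\mu^J_{\tau,x}$ is proportional to $\mathrm e^{-F}\mu^J$, where
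$$F(v)=\frac{\|x-v\|^2-\|x-z\|^2}{2\tau}=\frac{\|v-z\|^2+2\langle x-z,z-v\rangle}{2\tau}.$$
Either $x=z$, or $\|z\|=3$ and $x-z$ is a positive multiple of $z$. In both cases,
$$\langle x-z,z-v\rangle\ge\|x-z\|(3-\|v\|)\ge0,\qquad v\in\mathsf K.\tag{6}$$
Let $\mathsf S_u=\{v\in\mathsf K:F(v)\le du\}$. Since $F$ is convex and $F(z)=0$, we have $z+(\mathsf S_u-z)/u\subset\mathsf S_1$ for $u\ge1$. Together with (6), this gives, for $u\ge1$,
$$\mathrm{Vol}(\mathsf S_u)\le u^d\,\mathrm{Vol}(\mathsf S_1),\qquad\mathsf S_u\subset\bar{\mathrm B}(z,\ell\sqrt{2u}).\tag{7}$$
For $y\in\mathcal M$, let $\mathrm U_j^y$ be the uniform distribution on $\mathsf K_j^y=y+2^{-j}(\mathsf K-y)$. This is a ball of radius $3\cdot2^{-j}$. We have $\mathsf K_0^y=\mathsf K$ and
$$\bar{\mathrm B}(y,2\cdot2^{-j})\subset\mathsf K_j^y\subset\bar{\mathrm B}(y,4\cdot2^{-j}).$$

**Lemma 8.** *For any $y\in\mathcal M$, $j\in\mathbb N$ and $u\ge1$, there exists $i\in\{0,\dots,j\}$ such that*
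$$\mathrm U_j^y(\mathsf S_u)\le(48u)^d\,\mathrm U_i^y(\mathsf S_1),\qquad2^{j-i}\le6\max(1,2^j\ell\sqrt u).$$

*Proof.* If $\mathsf S_u$ does not meet $\mathsf K_j^y$, take $i=j$. Otherwise pick $v$ in the intersection, and let $i\le j$ be the largest index with $\mathsf S_u\subset\mathsf K_i^y$. Then $\mathrm U_i^y(\mathsf S_1)=\mathrm{Vol}(\mathsf S_1)/\mathrm{Vol}(\mathsf K_i^y)$. If $j-i\le2$, then (7) gives $\mathrm U_j^y(\mathsf S_u)\le(4u)^d\mathrm U_i^y(\mathsf S_1)$, and both claims hold.

Assume $j-i\ge3$. Then $\|v-y\|\le2^{-i-1}$. By maximality of $i$, there is $v'\in\mathsf S_u\setminus\mathsf K_{i+1}^y$, and $\|v'-y\|>2^{-i}$. So $\mathsf S_u$ has diameter at least $2^{-i-1}$. By (7), $\rho=2^{-i-2}$ satisfies $\rho\le\ell\sqrt{2u}$, which gives the second claim.

Since $\|v\|\le3/2$, we also have $\rho\le3-\|v\|$. Hence any $w\in\bar{\mathrm B}(v,\rho)$ lies in $\mathsf K$, and (6) gives $\langle x-z,z-w\rangle\le2\langle x-z,z-v\rangle$. Therefore
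$$F(w)\le2F(v)+\rho^2/\tau\le4du.$$
Thus $\bar{\mathrm B}(v,\rho)\subset\mathsf S_{4u}$. As $\mathsf K_i^y$ has radius $12\rho$, (7) yields $\mathrm U_i^y(\mathsf S_1)\ge(48u)^{-d}$, and the first claim follows. ∎

**Proposition 9.** *For any $\delta\in(0,1/2]$,*
$$\int\mathrm e^{(1-\delta)F}\,\mathrm d\mu^J_{\tau,x}\le A\,(256/\delta)^{2d},$$
*with $A=2^{J+1}$. If $2^J\ell\le1$, the same bound holds with $A=6(J+1)$.*

*Proof.* Let $\kappa^y=\sum_jw_j\mathrm U_j^y$, so that $\mu^J=\int\kappa^y\mathrm d\pi(y)$. Let $u\ge1$. Since $w_i\ge2^{-J-1}$, Lemma 8 gives
$$\mathrm U_j^y(\mathsf S_u)\le2^{J+1}(48u)^d\kappa^y(\mathsf S_1).$$
If $2^J\ell\le1$, then $w_j=2^{j-i}w_i\le6\sqrt u\,w_i$, and the lemma also gives
$$w_j\mathrm U_j^y(\mathsf S_u)\le6\sqrt u\,(48u)^d\kappa^y(\mathsf S_1).$$
We average the first bound with weights $w_j$, or sum the second, and integrate in $y$. In both cases $\mu^J(\mathsf S_u)\le A(48u)^{2d}\mu^J(\mathsf S_1)$. Hence
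$$\int\mathrm e^{-\delta F}\mathrm d\mu^J=\int_0^\infty\delta d\,\mathrm e^{-\delta du}\mu^J(\mathsf S_u)\,\mathrm du\le A\,48^{2d}\Big(1+\frac{(2d)!}{(\delta d)^{2d}}\Big)\mu^J(\mathsf S_1)\le2A(96/\delta)^{2d}\mu^J(\mathsf S_1).$$
We conclude by dividing by $\int\mathrm e^{-F}\mathrm d\mu^J\ge\mathrm e^{-d}\mu^J(\mathsf S_1)>0$. ∎

The coupling (3) gives
$$\mathbf W_1(\mu^J,\pi)\le4\sum_jw_j2^{-j}\le4(J+1)2^{-J}.$$
Let $J$ be the smallest integer for which the right-hand side is at most $\eta$. Then $\log2^{J+1}\le L+C\log(2+L)$. By (6), Proposition 9 and Jensen's inequality,
$$\frac1\tau\int\|v-z\|^2\mathrm d\mu^J_{\tau,x}(v)\le2\int F\,\mathrm d\mu^J_{\tau,x}\le2(1+2\delta)\big[\log2^{J+1}+2d\log(256/\delta)\big].$$
Choose $\delta=(2+L/d)^{-1}$. Using $\delta L\le d$ and $\log(2+L)\le d\log(2+L/d)$, we obtain
$$\int\|v-z\|^2\mathrm d\mu^J_{\tau,x}(v)\le\tau\big[2L+Cd\log(2+L/d)\big].\tag{8}$$
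The left-hand side dominates $\|\mathrm{Cov}(\mu^J_{\tau,x})\|$, which proves (4).

### 4.2 Large deviations of the approximating measures

Let $c$ be the left-hand side of (5), which is finite by (4). Choose $L_n\to+\infty$ and measures $\mu_n$ such that
$$\mathbf W_1(\mu_n,\pi)\le\mathrm e^{-L_n},\qquad\Lambda(\mu_n)/L_n\to c.$$
We build a rate function in the standard way (Dembo and Zeitouni, 1998, Section 4.1). After a diagonal extraction, $\phi(\mathsf O)=-\lim_nL_n^{-1}\log\mu_n(\mathsf O)\in[0,+\infty]$ exists for every open ball $\mathsf O$ with rational center and radius. The function $h(y)=\sup_{\mathsf O\ni y}\phi(\mathsf O)$ is lower semicontinuous, and
$$h=0\ \text{ on }\mathcal M,\qquad h\ge1\ \text{ outside }\mathcal M.\tag{9}$$
Indeed, if $\mathsf O$ meets $\mathcal M$, then $\liminf_n\mu_n(\mathsf O)\ge\pi(\mathsf O)>0$. If $\mathsf O$ is at distance $a>0$ from $\mathcal M$, then $\mu_n(\mathsf O)\le\mathrm e^{-L_n}/a$.

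Call $f$ *admissible with curvature $s>0$* if $f(y)-s\|y\|^2/2$ is affine. Let $\mu_n^f\propto\mathrm e^{-L_nf}\mu_n$. Let $\mathsf Z(f)$ be the set of minimizers of $h+f$, which is non-empty and compact. Since $\mu_n^f$ is a posterior of $\mu_n$ at noise level $\tau=1/(sL_n)$,
$$\|\mathrm{Cov}(\mu_n^f)\|\le\Lambda(\mu_n)/(sL_n)=(c+o(1))/s.\tag{10}$$

Suppose that the coefficients of admissible functions $f_n$ converge to those of an admissible $f$. Then for any open set $\mathsf O$ and closed set $\mathsf C$,
$$\begin{aligned}\liminf_nL_n^{-1}\log\int_{\mathsf O}\mathrm e^{-L_nf_n}\mathrm d\mu_n&\ge-\inf_{\mathsf O}(h+f),\\\limsup_nL_n^{-1}\log\int_{\mathsf C}\mathrm e^{-L_nf_n}\mathrm d\mu_n&\le-\inf_{\mathsf C}(h+f).\end{aligned}\tag{11}$$
For the first bound, restrict the integral to a small rational ball. For the second, cover $\mathsf C\cap\bar{\mathrm B}(0,R)$ by finitely many small rational balls, and use that $f_n\ge sR^2/4$ outside $\bar{\mathrm B}(0,R)$ for $R$ and $n$ large. In particular, $\mu_n^{f_n}(\mathsf O)\to1$ for every open set $\mathsf O\supset\mathsf Z(f)$.

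**Lemma 10.** *Let $f$ be admissible with curvature $s$, and let $y_0\ne y_1$ belong to $\mathsf Z(f)$. Suppose that a function $q(y)=a\|y\|^2+\langle b,y\rangle+b_0$ vanishes at $y_0,y_1$ and is positive on the rest of $\mathsf Z(f)$. Then $c\ge s\|y_1-y_0\|^2/4$.*

*Proof.* Fix $0<\delta<\|y_1-y_0\|/2$. Let $\mathsf O_i=\mathrm B(y_i,\delta)$ and $g(y)=\langle y-(y_0+y_1)/2,y_1-y_0\rangle$. Then $g<0$ on $\mathsf O_0$ and $g>0$ on $\mathsf O_1$.

By compactness there is $\alpha_0>0$ such that, for $|\alpha|\le\alpha_0$, the minimizers of $q+\alpha g$ on $\mathsf Z(f)$ lie in $\mathsf O_0\cup\mathsf O_1$. For $\alpha=\alpha_0$ the minimum is negative, so they lie in $\mathsf O_0$. Likewise, for $\alpha=-\alpha_0$ they lie in $\mathsf O_1$.

Let $f_{\epsilon,\alpha}=f+\epsilon(q+\alpha g)$, which is admissible for small $\epsilon>0$. If $v\in\mathsf Z(f_{\epsilon,\alpha})$ and $y\in\mathsf Z(f)$, then
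$$0\le(h+f)(v)-\min(h+f)\le\epsilon\big[(q+\alpha g)(y)-(q+\alpha g)(v)\big].$$
As $\epsilon\to0$ and $\alpha\to\bar\alpha$, such points $v$ stay bounded by coercivity. By this inequality, their limit points lie in $\mathsf Z(f)$ and minimize $q+\bar\alpha g$ there. Hence, for any small enough $\epsilon$,
$$\mathsf Z(f_{\epsilon,\alpha})\subset\mathsf O_0\cup\mathsf O_1\ \text{ for }|\alpha|\le\alpha_0,\qquad\mathsf Z(f_{\epsilon,\alpha_0})\subset\mathsf O_0,\qquad\mathsf Z(f_{\epsilon,-\alpha_0})\subset\mathsf O_1.$$
Fix such an $\epsilon$. By (11) and the intermediate value theorem, for large $n$ there is $\alpha_n\in[-\alpha_0,\alpha_0]$ for which $\mu_n^{f_{\epsilon,\alpha_n}}$ gives equal mass to $\mathsf O_0$ and $\mathsf O_1$. Along a subsequence $\alpha_n$ converges, and both masses tend to $1/2$. Combining (2) and (10),
$$c/(s+2a\epsilon)\ge(\|y_1-y_0\|-2\delta)^2/4.$$
We let $\epsilon\to0$ and then $\delta\to0$. ∎

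### 4.3 Lower bound and conclusion

We first prove that $c\ge\chi_-^2/2$. Let $x\notin\mathcal M$, let $\rho=\mathrm{dist}(x,\mathcal M)$, and let $y_0,y_1$ be an edge of $\mathrm P(x)$. Take $f(y)=s\|y-x\|^2/2$ with $s<2/\rho^2$. By (9), $\mathsf Z(f)=\mathrm P(x)$. We apply Lemma 10 and let $s\to2/\rho^2$ to get $c\ge\|y_1-y_0\|^2/(2\rho^2)$.

The bound $c\ge1/2$ follows from the next two propositions.

**Proposition 11.** *If $\mathcal M$ is not convex, then $h(y_\star)<+\infty$ for some $y_\star\notin\mathcal M$.*

*Proof.* Suppose that $h=+\infty$ outside $\mathcal M$. After a translation, $0\in\mathrm{conv}(\mathcal M)\setminus\mathcal M$ and $\mathcal M\subset\bar{\mathrm B}(0,2)$. Fix $s,\epsilon>0$ and let $f_\theta(y)=s\|y\|^2/2-\langle\theta,y\rangle$. By (11), the strongly convex functions
$$\Psi_n(\theta)=L_n^{-1}\log\int\mathrm e^{-L_nf_\theta}\mathrm d\mu_n+\epsilon\|\theta\|^2/2$$
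converge pointwise to the strongly convex function $\Psi(\theta)=-\min_{\mathcal M}f_\theta+\epsilon\|\theta\|^2/2$. Their minimizers $\theta_n$ therefore converge to the minimizer $\theta_\infty$ of $\Psi$.

Since $0\in\mathrm{conv}(\mathcal M)$, we have $\Psi(\theta)\ge-2s+\epsilon\|\theta\|^2/2$, whereas $\Psi(0)\le0$. Hence $\|\epsilon\theta_\infty\|^2\le4s\epsilon$.

The equation $\nabla\Psi_n(\theta_n)=0$ says that $\mu_n^{f_{\theta_n}}$ has mean $-\epsilon\theta_n$. By (11), this measure concentrates near $\mathcal M$. Bounding the trace of its covariance with (10) gives
$$dc/s\ge\mathrm{dist}(0,\mathcal M)^2-4s\epsilon.$$
Letting $\epsilon\to0$ and then $s\to+\infty$ yields a contradiction. ∎

**Proposition 12.** *If $h(y_\star)<+\infty$ for some $y_\star\notin\mathcal M$, then $c\ge1/2$.*

*Proof.* Translate so that $0\in\mathrm P(y_\star)$, and write $y_\star=\rho e$ with $\rho>0$ and $\|e\|=1$. Then $\|y\|^2\ge2\rho\langle e,y\rangle$ for all $y\in\mathcal M$. For $s>s_0=2h(y_\star)/\rho^2$, define
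$$\theta(s)=\inf_{\langle e,y\rangle>0}\frac{h(y)+s\|y\|^2/2}{\langle e,y\rangle}.\tag{12}$$
The ratio is at least $s\rho$ on $\mathcal M$, and is smaller than $s\rho$ at $y_\star$. Outside $\mathcal M$ it is at least $(1+s\|y\|^2/2)/\langle e,y\rangle\ge\sqrt{2s}$. Hence $\sqrt{2s}\le\theta(s)<s\rho$.

It follows that a minimizing sequence is eventually outside $\mathcal M$, is bounded, and has $\langle e,y\rangle$ bounded away from zero. By lower semicontinuity, the set $\mathsf Y_s$ of minimizers in (12) is non-empty and compact. It is disjoint from $\mathcal M$.

The function $\theta$ is an infimum of affine functions, so it is concave and locally Lipschitz. Where it is differentiable, its derivative is the slope of any affine function attaining the infimum. At such points, every $y\in\mathsf Y_s$ satisfies
$$\frac{s\theta'(s)}{\theta(s)}=\frac{s\|y\|^2/2}{h(y)+s\|y\|^2/2}.$$
Let $\alpha\in(0,1/2)$. If the left-hand side were smaller than $\alpha$ for almost every $s>s_0$, we would have $\theta(s)=O(s^\alpha)$. This contradicts $\theta(s)\ge\sqrt{2s}$. Since $h\ge1$ on $\mathsf Y_s$, there is therefore $s>s_0$ such that
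$$s\|y\|^2/2\ge\alpha/(1-\alpha)\qquad\text{for all }y\in\mathsf Y_s.$$

Let $f(y)=s\|y\|^2/2-\theta(s)\langle e,y\rangle$. Then $h+f\ge0$ and $\mathsf Z(f)=\{0\}\cup\mathsf Y_s$. Let $y_1$ be a point of $\mathsf Y_s$ of smallest norm. The function $q(y)=\langle y,y-y_1\rangle$ vanishes at $0$ and $y_1$. By the Cauchy–Schwarz inequality, it is positive on the rest of $\mathsf Y_s$. Lemma 10 gives $c\ge\alpha/(2(1-\alpha))$, and we let $\alpha\to1/2$. ∎

This proves (5) and completes the proof of Theorem 1.

## 5 Conclusion

The Hessian condition excludes non-convex supports, but restoring it at accuracy $\eta$ only requires a constant of order $\log(1/\eta)$. One perturbation, independent of the data, achieves the sharp constant for all disconnected supports and all non-degenerate regular targets with non-convex support.

Three questions remain open. First, we do not determine the constant when $\chi_+>\max(1,\chi_-)$, which happens for round spheres. Second, we do not know whether $d$ can be replaced in (4) by the metric entropy of the support, as it can up to logarithms for sparse targets. Finally, Proposition 7 does not describe what the Hessian condition requires near the boundary of a general convex support.

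## A Organization of the appendix

Appendix B proves the refined upper bound of Theorem 3. Appendix C treats the dependence on the dimension. Appendix D relates the Hessian condition to doubling.

## B Proof of Theorem 3

In this section $L=J\log2$. For the choice of $J$ made in Section 4.1, this is equivalent to $\log(1/\eta)$. Let $J\to+\infty$, let $\tau$ and $x$ depend arbitrarily on $J$, and set $r=(2\tau L)^{1/2}$. It suffices to show that
$$\limsup\|\mathrm{Cov}(\mu^J_{\tau,x})\|/r^2\le\max(1,\chi_+^2)/4.$$
We pass to subsequences freely and assume that $r\to r_\infty\in[0,+\infty]$. We keep the notation $z,\ell,F$ of Section 4.1, and note that $\ell=o(r)$.

**Rescaling.** Reweight the law of $(X,U,I)$ in (3) by $\mathrm e^{-F(V)}$, so that $V\sim\mu^J_{\tau,x}$. Let $W=(V-z)/r$, so that $\|W\|^2\le F(V)/L$. By Proposition 9, for $a>0$ and $\delta\in(0,1/2]$,
$$\mathbb P(F(V)\ge aL)\le2(256/\delta)^{2d}\exp[(1-(1-\delta)a)L].\tag{13}$$
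Hence $\|W\|^2$ is uniformly integrable. Along a subsequence, $W$ converges in law, together with its covariance, to some $W_\infty$ with $\|W_\infty\|\le1$.

A distribution whose support has diameter $\Delta$ has covariance of norm at most $\Delta^2/4$. It is therefore enough to prove that $\|w-w'\|\le\max(1,\chi_+)$ for any non-zero points $w,w'$ in the support of $W_\infty$.

**Large displacements.** Let $\mathsf H=\{2^{-I}\ge\ell\}$. If $\mathsf H$ is non-empty, then conditionally on $\mathsf H$ we have $V\sim\mu^{J'}_{\tau,x}$, where $J'=\max\{j\le J:2^j\ell\le1\}$. The second bound of Proposition 9 gives $\mathbb E[F(V)\mid\mathsf H]=O(\log J)=o(L)$. So $W\mathbf 1_{\mathsf H}\to0$ in probability.

Consequently, for any neighborhood $\mathsf O$ of $w$ or of $w'$, the event $\{W\in\mathsf O\}\cap\mathsf H^{\mathrm c}$ has probability bounded away from zero for large $J$. On $\mathsf H^{\mathrm c}$ we have $\|V-X\|\le4\ell$, so $W$ ranges over a set of diameter at most $(2+8\ell)/r$. If $r_\infty\ge2$, this gives $\|w-w'\|\le1$.

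**Small displacements.** Assume now that $r_\infty<2$, so that $\ell\to0$. By (13), the event $\mathsf H^{\mathrm c}\cap\{F(V)\le2L\}$ is non-empty for large $J$. On this event $\|V\|\le2$, so (6) gives $\|x-z\|\le2\tau L=r^2\le2r$. Hence $\|x-X\|\le4r$ on $\mathsf H^{\mathrm c}$, outside an event of vanishing probability. In particular $\rho=\mathrm{dist}(x,\mathcal M)\le4r$.

Let $p\in\mathrm P(x)$ and fix $\delta>0$. Before reweighting, $X$ is independent of $\mathsf H$. Comparing with the event $\{X\in\mathrm B(p,\ell)\}$, we get for large $J$
$$\mathbb P\big(\rho+\delta r\le\|x-X\|\le4r\mid\mathsf H^{\mathrm c}\big)\le\frac{\pi(\mathrm B(p,9r))}{\pi(\mathrm B(p,\ell))}\exp\Big[-\frac{(\rho+\delta r-4\ell)^2-(\rho+5\ell)^2}{2\tau}\Big].$$
By doubling, the first factor is at most polynomial in $r/\ell=(2L/d)^{1/2}$. The second is at most $\exp[-(\delta-o(1))^2L]$. Thus, on $\mathsf H^{\mathrm c}$ and in probability,
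$$\|x-X\|=\rho+o(r).\tag{14}$$

Suppose that $r_\infty>0$. We may assume $x\to x_\infty$ and $z\to z_\infty$. By (14), $z_\infty+r_\infty w$ and $z_\infty+r_\infty w'$ belong to $\mathrm P(x_\infty)$. Then $\|z_\infty\|\le1+r_\infty<3$, so $x_\infty=z_\infty$ and $\mathrm{dist}(x_\infty,\mathcal M)=r_\infty\|w\|\in(0,r_\infty]$. This gives $\|w-w'\|\le\chi_+$.

Suppose finally that $r_\infty=0$, and let $r_0>0$ be smaller than the reach of $\mathcal M$. For large $J$ we have $\rho\le r_0/2$. By Federer (1959, Theorem 4.8(7)),
$$\langle x-p,y-p\rangle\le\rho\|y-p\|^2/(2r_0)\qquad\text{for all }y\in\mathcal M.$$
Hence $\|X-p\|^2\le2(\|x-X\|^2-\rho^2)$, which is $o(r^2)$ by (14). Therefore $w=w'$, and the proof is complete. ∎

## C Dependence on the dimension

### C.1 Proof of Proposition 4

We may assume $N>64$. Let $\mathbf W_1(\mu,\pi)\le\eta$. The balls $\mathsf O_i=\mathrm B(y_i,1/8)$ are disjoint, and we let $\mathsf O_0$ be the complement of their union. By Markov's inequality, we can couple $X\sim\mu$ with a uniform index $I$ so that $\mathbb P(X\notin\mathsf O_I)\le8\eta$.

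Let $\xi_s=sX+\mathbf B_s$, where $\mathbf B$ is an independent Brownian motion. The law of $X$ given $(\xi_u)_{u\le s}$ is $\nu_s=\mu_{1/s,\xi_s/s}$. Thus each $(\nu_s(\mathsf O_i))_{s>0}$ is a continuous bounded martingale. Since $\xi_s/s\to X$, it converges almost surely to $\mathbf 1_{\mathsf O_i}(X)$.

Let $M_s=\max_{i\ge1}\nu_s(\mathsf O_i)$ and $s_0=\frac12\log(N/64)$. Let $\hat I(\xi_{s_0})$ be a maximizing index at time $s_0$, and set $q_i=\mathbb P(\hat I(\mathbf B_{s_0})=i)$. For $v\in\mathsf O_i$, the Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives
$$\mathbb P(\hat I(s_0v+\mathbf B_{s_0})=i)\le\mathrm e^{s_0\|v\|^2/2}\sqrt{q_i}\le\mathrm e^{s_0}\sqrt{q_i}.$$
Therefore
$$\mathbb E[M_{s_0}]=\mathbb P(X\in\mathsf O_{\hat I(\xi_{s_0})})\le8\eta+\frac{\mathrm e^{s_0}}N\sum_i\sqrt{q_i}\le8\eta+\frac18.$$
Hence $\mathbb P(M_{s_0}\ge1/2)\le16\eta+1/4$. By Doob's inequality, $\mathbb P(\sup_{s\ge s_0}\nu_s(\mathsf O_0)\ge1/4)\le32\eta$.

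As $48\eta+1/4<1$, with positive probability neither event occurs. In that case $M_{s_0}<1/2$ and $M_s\to1$. So for some $s>s_0$ and $i\ge1$ we have $\nu_s(\mathsf O_i)=1/2$, while the other balls have total mass at least $1/4$. The form $\langle y_i,\cdot\rangle$ is at least $7/8$ on $\mathsf O_i$ and at most $5/8$ on the other balls. By (2),
$$\Lambda(\mu)\ge s\|\mathrm{Cov}(\nu_s)\|\ge s_0/128.\qquad∎$$

### C.2 Proof of Theorem 5

The upper bound follows from (4), since $d\log(2+L/d)\le d+L$.

Take a maximal family of unit vectors with pairwise inner products at most $1/2$. The caps $\{\langle y_i,\cdot\rangle\ge1/2\}$ cover the sphere, and each has normalized measure at most $\mathrm e^{-d/8}$ (Ball, 1997, Lemma 2.2). So $N\ge\mathrm e^{d/8}$, and Proposition 4 gives $\sup_\pi\Lambda_\pi(\eta)\ge d/2048-1$.

Next let $\pi=(\delta_e+\delta_{-e})/2$ with $\|e\|=1$, and let $\mathbf W_1(\mu,\pi)\le\eta$. The balls $\mathsf O_\pm=\mathrm B(\pm e,1/8)$ each have $\mu$-mass at least $1/4$. The complement $\mathsf O_0$ of their union has mass at most $8\eta$. Assume $L\ge7$, and define $\tau\le1$ by $\mathrm e^{-3/\tau}=32\eta$.

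At $x=e$, the posterior mass of $\mathsf O_+$ is at least $\mathrm e^{7/(4\tau)}/4>1$ times that of $\mathsf O_-$. The reverse holds at $x=-e$. The two masses are therefore equal at some $x\in[-e,e]$. At this point
$$\int_{\mathsf O_+}\mathrm e^{-\|x-y\|^2/(2\tau)}\mathrm d\mu(y)\ge\mathrm e^{-3/\tau}/4=8\eta\ge\mu(\mathsf O_0),$$
so both masses are at least $1/3$. By (2), $\Lambda(\mu)\ge(7/4)^2/(9\tau)\ge(L-7)/9$. This bound is trivial when $L<7$. We conclude by averaging the two lower bounds. ∎

### C.3 Proof of Proposition 6

For $a\in[-1,1]$, let $\kappa^a$ be the measure (3) in dimension one, for the target $\delta_a$ and the accuracy $\eta/d$. Draw $X\sim\pi$ and then independent coordinates $V_i\sim\kappa^{X_i}$. The law $\mu$ of $V$ satisfies $\mathbf W_1(\mu,\pi)\le\sum_i\mathbb E|V_i-X_i|\le\eta$.

Fix $(\tau,x)$, and let $z_i$ be the projection of $x_i$ onto $[-3,3]$. Under the posterior, and given $X=y$, the $V_i$ are independent with laws $\kappa^{y_i}_{\tau,x_i}$. By (8), each of these laws has second moment about $z_i$ at most $b\tau$, where $b=C\log(d/\eta)$.

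Let $m(y)$ be the vector of their means, which is defined for all $y\in[-1,1]^d$. For $y\in\mathcal M$, it differs from $m(0)$ in at most $k$ coordinates, and by at most $2\sqrt{b\tau}$ in each. The law of total covariance gives $\|\mathrm{Cov}(\mu_{\tau,x})\|\le(1+4k)b\tau$.

For the lower bound, there exist at least $(d/(4k))^{k/2}$ subsets of $\{1,\dots,d\}$ of size $k$ whose pairwise intersections have size less than $k/2$ (Foucart and Rauhut, 2013, Lemma 10.12). We apply Proposition 4 to their normalized indicator vectors. ∎

## D Proof of Proposition 7

In this section, constants may depend on $\pi$ and on the set $\mathsf C$.

**(a)** Since $\Lambda_\pi(\eta)\le\Lambda(\pi)$, Theorem 1 shows that $\mathcal M$ is convex. The case of a single point is trivial. Otherwise we work in the affine hull of $\mathcal M$ and fix a compact subset $\mathsf C$ of the interior. Let $\lambda=\max(1,\Lambda(\pi))$.

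A linear tilt of $\pi_{\tau,x}$ is a posterior at the same noise level. Hence the log-Laplace transform of $\pi_{\tau,x}$ has Hessian at most $\lambda\tau\,\mathrm{Id}$, and
$$\int\mathrm e^{\langle\theta,y-D_\tau(x)\rangle}\mathrm d\pi_{\tau,x}(y)\le\mathrm e^{\lambda\tau\|\theta\|^2/2}.$$
Averaging over $\theta\sim\mathrm N(0,\mathrm{Id}/(2\lambda\tau))$ gives
$$\int\exp[\|y-D_\tau(x)\|^2/(4\lambda\tau)]\,\mathrm d\pi_{\tau,x}(y)\le2^{d/2}.\tag{15}$$
Starting from $x_0\in\mathsf C$ and $\tau_0>0$, define
$$a_k=D_{\tau_k}(x_k),\qquad g_k=\frac{x_k-a_k}{\tau_k},\qquad\tau_{k+1}=\frac{\tau_k}{1-1/(4\lambda)},\qquad x_{k+1}=a_k+\tau_{k+1}g_k.$$
Expanding the squares around $a_k$ shows that
$$\pi_{\tau_{k+1},x_{k+1}}\propto\exp[\|y-a_k\|^2/(8\lambda\tau_k)]\,\pi_{\tau_k,x_k}.$$
The normalizing constant is at least one, so (15) gives $\|a_{k+1}-a_k\|\le C\tau_k^{1/2}$. Moreover $g_{k+1}-g_k=(a_k-a_{k+1})/\tau_{k+1}$. Summing two geometric series,
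$$\|a_k-a_0\|\le C\tau_k^{1/2},\qquad\|g_k-g_0\|\le C\tau_0^{-1/2}.\tag{16}$$

By compactness, $\inf_{x\in\mathcal M}\pi(\mathrm B(x,r))>0$ for every $r>0$. Hence $D_\tau(x)\to x$ uniformly on $\mathcal M$ as $\tau\to0$. By (16), there is then $\tau_\star>0$, independent of $(x_0,\tau_0)$, such that
$$\mathrm{dist}(a_k,\partial\mathcal M)\ge\mathrm{dist}(\mathsf C,\partial\mathcal M)/2\qquad\text{whenever }\tau_k\le\tau_\star.$$
Let $\tau_0\le\tau_\star$ and take the last such $k$, so that $\tau_k\in[\tau_\star/2,\tau_\star]$.

If $\|x\|\to+\infty$ with $x/\|x\|\to e$ and $\tau\in[\tau_\star/2,\tau_\star]$, then $\pi_{\tau,x}$ concentrates on the face of $\mathcal M$ maximizing $\langle e,\cdot\rangle$. In that case $D_\tau(x)$ approaches $\partial\mathcal M$. It follows that $\|x_k\|\le C$ and $\|g_k\|\le C$. By (16), $\|x_0-a_0\|=\tau_0\|g_0\|\le C\tau_0^{1/2}$. Adding the trace of the covariance, we find $C_1\ge1$ such that
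$$\int\|y-x\|^2\mathrm d\pi_{\tau,x}(y)\le C_1\tau,\qquad x\in\mathsf C,\ \tau>0.\tag{17}$$
For $\tau>\tau_\star$ this holds because $\mathcal M$ is bounded.

Let $Z(\tau)=\int\mathrm e^{-\|x-y\|^2/(2\tau)}\mathrm d\pi(y)$. By (17), $\tau Z'(\tau)\le C_1Z(\tau)/2$. By (17) and Markov's inequality, $Z(\tau)\le2\pi(\mathrm B(x,2\sqrt{C_1\tau}))$. Therefore
$$\pi(\mathrm B(x,2r))\le\mathrm e^2Z(r^2)\le\mathrm e^2(4C_1)^{C_1/2}Z(r^2/(4C_1))\le C\pi(\mathrm B(x,r)).$$

**(b)** For $x\in\mathsf C$, doubling gives $\pi(\mathrm B(x,2^j\sqrt\tau))\le C_0^j\pi(\mathrm B(x,\sqrt\tau))$. Summing over dyadic annuli yields (17), and hence the first claim.

Suppose now that $\pi$ is doubling on $\mathcal M=[0,1]$. For $x<0$, the posterior $\pi_{\tau,x}$ is $\pi_{\tau,0}$ reweighted by the decreasing function $\mathrm e^{xy/\tau}$. This reweighting cannot increase the mean of $y^2$, so the variance is at most $C_1\tau$. The case $x>1$ is symmetric, and thus $\Lambda(\pi)<+\infty$. Finally, the posteriors of a product measure are products, so their covariance is diagonal and the bound applies coordinatewise. ∎
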